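# Reverse Engineering Randomized Classifiers Is Equivalent to Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vorobeychik and Li showed that a defender who randomizes among classifiers from efficiently (agnostically) learnable classes can be reverse engineered, up to an error determined by the classifiers' pairwise disagreements. We strengthen this sufficient condition to a characterization. For any class that contains the constants and permits irrelevant features, polynomial-size attackers achieve their bound *if and only if* the class has polynomial-size agnostic learners. In that case the attacker can also copy the scheme and attain the smallest error possible. If instead the class cannot be weakly learned at noise rate $\alpha$, then on $D$-bit inputs $O(\log^2 D)$ classifiers can hold the attacker to near-random guessing while the defender errs with probability at most $6\alpha$. The converse rests on a feedback construction that turns arbitrary label noise into exact randomization among members of the class. Finally, we extend the description of optimal defenses from two classifiers to any number. Uniform randomization over a subset remains optimal for up to four classifiers, and can fail with five.

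**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Adversarial classification, model extraction, agnostic learning

## 1. INTRODUCTION

A spam filter or an intrusion detector reveals something about itself with each decision, and an adversary can use these decisions to build a replica. One line of research asks how efficiently a fixed classifier can be evaded or reconstructed [15, 16, 18]. Another asks what the defender gains by monitoring queries [9] or perturbing answers [2, 5].

Vorobeychik and Li [20] studied the defense that answers each input with classifier $h_i$ with probability $p_i$. Their Theorem 2.2 states that if the classifiers come from efficiently learnable classes, an efficient attacker can predict the answers with error arbitrarily close to $\min_i\sum_j p_j\Delta_{ij}$ or better. Here $\Delta_{ij}$ is the probability that $h_i$ and $h_j$ disagree.

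This theorem leaves two gaps. First, its notion of learnability is *agnostic*: the learner must cope with arbitrary labels. That is believed to be impossible even for linear classifiers [3]. The labels of a randomized scheme are far from arbitrary, since their conditional mean is exactly a convex combination of members of the class, so one might expect a much weaker hypothesis to suffice. Second, the error bound need not be tight for three or more classifiers, and the analysis of optimal defenses in [20] is confined to two.

The closest later result is due to Ghazi, Manurangsi and Steinke [5]. They prove that extracting a model from every sufficiently accurate memoryless server is equivalent to agnostic learning. Their attackers may choose queries, and their servers may alter answers in any way that respects an accuracy budget. Their converse uses this freedom, so it does not apply to a defender who only switches among classifiers in the class. Hopkins et al. [6] give a general reduction from agnostic to noiseless learning, but it does not preserve computational efficiency.

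We show that the structure of a randomized scheme gives the attacker no computational advantage. For polynomial-size circuits, the conclusion of the Vorobeychik–Li theorem *implies* agnostic learnability. It is therefore equivalent to the stronger conclusion that the scheme can be copied and predicted with optimal error. A quantitative version shows that when learning is hard at low noise, even highly accurate schemes cannot be predicted noticeably better than by guessing. We then use the exact error to identify the optimal randomization policies for any number of classifiers.

The converse is our main contribution, and we are not aware of an earlier result of this kind for general classes. Its construction repeatedly corrects its own error at smaller scales, in the spirit of Schalkwijk–Kailath feedback coding [17]. We combine it with three known tools: hybrid arguments as used in learning by Vadhan [19] and by Kothari and Livni [12], the covering argument for advice of Ko [11] and of Fortnow and Santhanam [4], and the boosting method of Kalai and Kanade [8]. The forward direction applies greedy convex approximation, due to Jones [7], Barron [1], and Lee, Bartlett and Williamson [14].

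## 2. LEARNABILITY AS REVERSE ENGINEERING

### 2.1 Schemes and Attackers

Let $\mathcal H=(\mathcal H_d)_{d\ge1}$, where $\mathcal H_d$ is a set of functions $\{0,1\}^d\to\{\pm1\}$. We set $\operatorname{sign}(0)=1$.

A *scheme* over $\mathcal H_d$ consists of an input distribution $P$, classifiers $h_1,\dots,h_n\in\mathcal H_d$, and a probability vector $p$. It produces examples $(x,z)$, where $x\sim P$ and $z=h_i(x)$ for an independent $i\sim p$. Its *score* is
$$f(x)=\mathbb E[z\mid x]=\sum_i p_ih_i(x).$$
Define
$$\Sigma_A=\min_i\sum_jp_j\Delta_{ij}=\min_i\Pr[h_i(x)\ne z],\qquad \Sigma^*=\frac{1-\mathbb E|f(x)|}{2}.$$

The first quantity is the bound in [20]. A predictor $g$ has error $(1-\mathbb E[fg])/2$, so the second is the smallest error that any attacker can have. The two agree when $n=2$, but in general they can differ by nearly a factor of two. For example, if $n\ge2$ equally weighted classifiers err on disjoint sets of mass $1/n$, then $\Sigma^*=1/n$ and $\Sigma_A=2(n-1)/n^2$.

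As is usual for cryptographic adversaries, *efficient* means computable by randomized circuits of polynomial size. Equivalently, an algorithm runs in polynomial time with an advice string that depends only on its numerical parameters. Learners and attackers may output any circuit as a classifier. We take $1/\epsilon$ and $1/\delta$ to be integers greater than 1. Rational probabilities are sampled by rejection, and the exponentially small chance of failure is absorbed in $\delta$.

**Definition 2.1.** *$\mathcal H$ is* efficiently learnable *if there is a learner, efficient in $d,1/\epsilon,1/\delta$, with the following property. Given independent examples from any distribution on $\{0,1\}^d\times\{\pm1\}$, with probability at least $1-\delta$ it outputs a classifier whose error exceeds that of the best member of $\mathcal H_d$ by at most $\epsilon$.*

**Definition 2.2.** *Consider an attacker, efficient in $d,n,1/\epsilon,1/\delta$, that receives independent examples from an unknown scheme. For $\Sigma\in\{\Sigma_A,\Sigma^*\}$, it* $\Sigma$-reverse engineers *schemes over $\mathcal H$ if, for every scheme, with probability at least $1-\delta$ it outputs $g$ with $\Pr[g(x)\ne z]\le\Sigma+\epsilon$. It* copies *them if it instead outputs a list of classifiers whose average $\hat f$ satisfies $\mathbb E|\hat f-f|\le\epsilon$.*

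**Definition 2.3.** *$\mathcal H$ is* regular *if each $\mathcal H_d$ contains both constants and, for all $h\in\mathcal H_d$ and $j\le N$, the function $(x_1,\dots,x_N)\mapsto h(x_j)$ on $N$ blocks of $d$ bits belongs to $\mathcal H_{Nd}$.*

Regularity lets different classifiers read different features, as they do in the experiments of [20]. Linear classifiers, conjunctions and decision lists are regular.

Any class can be made regular by adding the required functions, and doing so does not change whether it is efficiently learnable. A learner for the enlarged class also learns the original one. Conversely, one can run the original learner on each of the polynomially many possible blocks, and choose among its outputs and the constants on a validation sample.

### 2.2 The Characterization

**Theorem 2.1.** *For a regular class $\mathcal H$, the following are equivalent.*

*(a) $\mathcal H$ is efficiently learnable.*

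*(b) Schemes over $\mathcal H$ can be efficiently copied.*

*(c) Schemes over $\mathcal H$ can be efficiently $\Sigma^*$-reverse engineered.*

*(d) Schemes over $\mathcal H$ can be efficiently $\Sigma_A$-reverse engineered.*

*The equivalence also holds if the attacker may resubmit each sampled input polynomially many times and receive fresh labels.*

All proofs appear in the appendix. The argument of [20] gives (a)$\Rightarrow$(d). Our proof of (a)$\Rightarrow$(b) uses no advice beyond the learner's own, takes time independent of $n$, and returns $8/\epsilon^2$ classifiers. These belong to $\mathcal H$ whenever the learner's outputs do.

The schemes used to prove (d)$\Rightarrow$(a) are very noisy. The next result concerns schemes that are accurate. Say that $\mathcal H$ is *weakly learnable at noise rate $\alpha$* if, for all large $d$, an efficient learner achieves error at most $1/2-1/\mathrm{poly}(d)$ with probability at least $2/3$ whenever some member of $\mathcal H_d$ has error at most $\alpha$.

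**Theorem 2.2.** *Fix $\alpha\in(0,1/12)$, and let $\mathcal H$ be regular and not weakly learnable at noise rate $\alpha$. Fix $c>0$ and an attacker of size polynomial in the input length $D$, which may resubmit inputs. Then for infinitely many $D$ there is a scheme over $\mathcal H_D$, with $O(\log^2D)$ classifiers and $\Sigma_A\le6\alpha$, on which the attacker's expected error exceeds $1/2-D^{-c}$. The implied constant depends on $\alpha$, $c$ and the attacker.*

Take the classifier that attains $\Sigma_A$ as the ground truth. The ground truth then belongs to $\mathcal H$, and the defender's error is at most $6\alpha$.

Assuming that random XOR formulas are hard to refute, Daniely [3] proved that linear classifiers on the Boolean cube are not weakly learnable in polynomial time at any constant noise rate $\alpha>0$. His proof is a reduction, so it applies to circuits when the assumption is made for circuits. Theorem 2.2 then gives the following.

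**Corollary 2.3.** *Under Daniely's assumption for circuits, for all constants $\eta,c>0$, no efficient attacker achieves expected error at most $1/2-D^{-c}$ for all large $D$ on every scheme of at most $\log^3D$ linear classifiers with $\Sigma_A\le\eta$.*

A single linear classifier, by contrast, can be reverse engineered by linear programming.

### 2.3 Discussion

The characterization is informative even for classes whose status is open. Agnostic learning of conjunctions implies PAC learning of DNF formulas [10]. An efficient attack meeting the bound of [20] on randomized conjunctions would therefore give polynomial-size learners for DNF.

The results have three limits. First, the converse uses advice, and we do not know whether it holds for uniform algorithms. Second, the hard scheme, including its input distribution, may depend on the attacker, as in the equivalence of [5].

Third, the attacker sees sampled inputs, as in the definitions of [20], and cannot choose new ones. This restriction is necessary if learning parity with noise is hard. The score of a scheme of $n$ parities has at most $n$ nonzero Fourier coefficients, and chosen queries estimate them all in polynomial time [13].

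## 3. FROM ATTACKERS TO LEARNERS

Suppose an unknown $h\in\mathcal H_d$ correlates with some labels. A natural idea is to concatenate $N$ examples with the same label and let the defender apply $h$ to a random block. The score then depends only on that label, up to a fluctuation of order $N^{-1/2}$. However, the attacker may use many more than $N$ examples, and may rely on precisely this fluctuation. A learner who does not know $h$ cannot simulate it. We remove the fluctuation by letting later blocks, with smaller weights, cancel the error of earlier ones.

### 3.1 Steered Schemes

Fix a regular $\mathcal H$, a length $d$, a number $\theta\in(0,1)$ and an integer $L\ge1$. For distributions $\mu^+,\mu^-$ on $\{0,1\}^d$, write
$$\operatorname{adv}(g)=\tfrac12\big(\mathbb E_{\mu^+}g-\mathbb E_{\mu^-}g\big).$$
A *task* is a triple $I=(\mu^+,\mu^-,h)$ with $h\in\mathcal H_d$ and $\operatorname{adv}(h)\ge\theta$. Its *center* is $\frac12(\mathbb E_{\mu^+}h+\mathbb E_{\mu^-}h)$, which has absolute value at most $1-\theta$. Put
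$$\lambda=\frac{(1-\theta)^2}{2},\qquad k=\Big\lceil\frac{64L}{\theta^2\lambda^2}\Big\rceil,\qquad N=kL,\qquad\zeta=3\cdot2^{-L}.$$
For $0\le l<L$, *level $l$* consists of the indices $lk<j\le(l+1)k$, each with weight $w_j=\theta\lambda^l/k$.

Let $I_j=(\mu_j^+,\mu_j^-,h_j)$ be tasks with centers $c_j$, for $j=1,\dots,N$. Their *steered scheme* generates an input $X=(x_1,\dots,x_N)$ as follows. Draw a fair sign $y$, set $r_0=\theta^2y$, and for $j=1,\dots,N$ let
$$b_j=\operatorname{sign}(r_{j-1}),\qquad x_j\sim\mu_j^{b_j},\qquad r_j=r_{j-1}-w_j\big(h_j(x_j)-c_j\big).\tag{1}$$
The defender uses the classifier $X\mapsto h_j(x_j)$ with probability $w_j$, and the constant $\pm1$ with probability $\frac12(1-\sum_jw_j\mp\sum_jw_jc_j)$.

**Lemma 3.1.** *This is a scheme over $\mathcal H_{Nd}$, and $\mathbb E|f(X)-\theta^2y|\le\zeta$. If $\zeta\le\theta^3(1-\theta)$, then $\Sigma_A\le(1-\theta^4)/2$.*

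Thus the labels can be simulated from $y$ alone. The simulation error is exponentially small in $L$, while the number of blocks is only quadratic in $L$.

### 3.2 Extracting a Weak Learner

A *predictor* is a randomized circuit $A$ that receives $m$ training inputs, each with $m$ independent labels, together with a test input, and outputs a sign. Its *correlation* on a scheme is the expected product of this sign and the test label. Let $s$ be its size, counting input wires and coins. For the next two lemmas, assume that for some $\kappa\in(0,1]$,
$$A\text{ has correlation at least }\kappa\text{ on every steered scheme, and }(m^2+1)\zeta\le\kappa/2.\tag{2}$$

A *table* has $m+1$ rows and $N$ columns of $d$-bit cells. It also lists the $m^2+1$ labels and the coins of $A$. Its *value* is the output of $A$ times the test label.

A *template* is a table with one column blank, a sign attached to each blank cell, and one blank cell marked. To *fill* it from $(\mu^+,\mu^-)$, draw each unmarked blank cell independently from $\mu^b$, where $b$ is that cell's sign. This produces the classifier
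$$g(x)=(\text{sign of the marked cell})\cdot(\text{value of the table with }x\text{ in the marked cell}).$$
Let $V(T,I)\in[-1,1]$ be the expectation of $\operatorname{adv}(g)$ when the template $T$ is filled from the distributions of the task $I$. Filling requires no knowledge of the task's classifier.

**Lemma 3.2.** *Let $\rho=\kappa/(2N(m+1))$. For every finitely supported distribution $\pi$ on tasks, some template $T$ has $\mathbb E_{I\sim\pi}V(T,I)\ge\rho$.*

Let $\mathcal G$ consist of the two constants and all classifiers obtained by filling templates with arbitrary strings. Each has a description and a circuit of size $\mathrm{poly}(s)$, so $\log|\mathcal G|\le\mathrm{poly}(s)$. For points $x^1,\dots,x^M$ and $u\in[-1,1]^M$, write $\langle u,g\rangle=\frac1M\sum_tu_tg(x^t)$.

**Lemma 3.3.** *For all integers $K\ge8/\rho$ and $M\ge1$, there is a randomized circuit of size $\mathrm{poly}(s,K,M,\log(1/\delta))$ with the following property. It receives points $x^1,\dots,x^M$ and a vector $u\in[-1,1]^M$ whose entries are multiples of $1/K$. Whenever $\langle u,h\rangle\ge\theta+1/K$ for some $h\in\mathcal H_d$, with probability at least $1-\delta$ it outputs $g\in\mathcal G$ with $\langle u,g\rangle\ge1/K$.*

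The circuit grows with $M$, but $\mathcal G$ does not. Its output therefore generalizes when $M$ is large, and boosting completes the proof of Theorem 2.1.

## 4. OPTIMAL RANDOMIZED DEFENSE: MANY CLASSIFIERS

When the class is efficiently learnable, Theorem 2.1 identifies the attacker's error as $\Sigma^*$. Let $\epsilon_i$ be the error of $h_i$ against the ground truth. The baseline objective of [20] becomes
$$U(p)=\beta\,\Sigma^*(p)-(1-\beta)\sum_ip_i\epsilon_i,\qquad\beta\in[0,1].$$
For $n=2$ this is exactly their objective, and their Theorem 3.1 shows that either a deterministic or the uniform policy maximizes it.

A *tie* of $p$ is a vector $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_ip_i=0$. Call $p$ *rigid* if it is the only probability vector that is supported within the support of $p$ and has all the ties of $p$. For each $n$ there are finitely many rigid policies.

**Theorem 4.1.** *Every instance has a rigid optimal policy. Conversely, for every $\beta\in(0,1]$, each rigid policy that uses at least two classifiers is the unique optimum of some instance, and the errors $\epsilon_i$ of that instance can be equal and arbitrarily small.*

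**Proposition 4.2.** *For $n\le4$, the rigid policies are exactly those uniform on one, two or four classifiers. The policy $(2,1,1,1,1)/6$ is rigid. So is the policy proportional to $(1,1,1,1,2,2,4,4,\dots,2^r,2^r)$, for every $r\ge1$.*

Uniform randomization over a subset is thus always optimal precisely when $n\le4$. In larger pools, the optimal probabilities of equally accurate classifiers can differ by a factor exponential in $n$.

## 5. CONCLUSION

For polynomial-size attackers and regular classes, agnostic learnability is necessary as well as sufficient for reverse engineering randomized classification. When it holds, every scheme can be copied, and the defender may restrict attention to rigid policies. When even weak learning fails at low noise, accurate schemes with few classifiers can hold the attacker to near-random guessing. It remains open whether the advice can be removed from the converse, and whether a constant number of classifiers always suffices in Theorem 2.2.

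## APPENDIX

## A. PROOF OF LEMMA 3.1

The classifiers belong to $\mathcal H_{Nd}$ by regularity. The probabilities sum to 1, and they are nonnegative because
$$\sum_jw_j(1+|c_j|)\le\frac{\theta(2-\theta)}{1-\lambda}=\frac{1-2\lambda}{1-\lambda}<1.$$
The score is $f(X)=\sum_jw_j(h_j(x_j)-c_j)=\theta^2y-r_N$.

We claim that, conditional on any history with $|r_{lk}|\le\theta^2\lambda^l$, we have $|r_{(l+1)k}|\le\theta^2\lambda^{l+1}$ except with probability $2e^{-2L}$.

Renumber the steps of level $l$ as $1,\dots,k$, and let $w$ be their common weight. The hypothesis is then $|r_0|\le\theta kw$, and the goal is $|r_k|\le\theta\lambda kw$. Write
$$h_j(x_j)-c_j=b_j\theta_j+\nu_j,$$
where $\theta_j\ge\theta$ is the advantage of $h_j$ in task $I_j$. Given the past, $\nu_j$ has mean zero and lies in an interval of length 2. Set $a=k\theta\lambda/4\ge1$. The maximal Azuma–Hoeffding inequality gives
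$$\Pr\Big[\max_{t\le k}\Big|\sum_{j\le t}\nu_j\Big|>a\Big]\le2e^{-a^2/(2k)}\le2e^{-2L}.$$
Outside this event, every sum of consecutive $\nu_j$ in the level has absolute value at most $2a$.

Let $b=b_k$, and let $i\ge1$ be the smallest index with $b_i=\dots=b_k$. Each step changes $r$ by at most $2w$, and $br_{k-1}\ge0$, so $br_k\ge-2w$. Also
$$br_k\le br_{i-1}-\theta w(k-i+1)+2aw.$$
If $i=1$, the right side is at most $2aw$. If $i>1$, then $b_{i-1}=-b$, so $br_{i-2}\le0$ and $br_{i-1}\le2w$. In both cases
$$|r_k|\le(2+2a)w\le4aw=\theta\lambda kw,$$
which proves the claim.

Return to the original numbering. Since $|r_0|=\theta^2$, induction gives $|r_N|\le\theta^2\lambda^L\le2^{-L}$ except with probability $2Le^{-2L}\le2^{-L}$. We always have $|r_N|=|f(X)-\theta^2y|\le2$. Hence $\mathbb E|r_N|\le\zeta$.

Finally, $b_1=y$, so $\mathbb E[y\,h_1(x_1)]\ge\theta$. If $\zeta\le\theta^3(1-\theta)$, then
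$$\mathbb E[f(X)h_1(x_1)]\ge\theta^3-\zeta\ge\theta^4.$$
The first classifier therefore disagrees with the defender's label with probability at most $(1-\theta^4)/2$. □

## B. PROOF OF LEMMA 3.2

Fix tasks $I_1,\dots,I_N$ and generate a table from their steered scheme. Let $X_i$ be the input in row $i$, and $y_i$ its hidden sign. By (2), the expected value of the table is at least $\kappa$.

Replace the labels in each row $i$ by independent signs of mean $\theta^2y_i$, which we call *ideal labels*. Given $(X_i,y_i)$, a real label and an ideal label can be coupled to differ with probability $|f(X_i)-\theta^2y_i|/2$. By Lemma 3.1, some label changes with probability at most $(m^2+1)\zeta/2$. The expected value with ideal labels is therefore at least $\kappa-(m^2+1)\zeta\ge\kappa/2$.

Order the $J=N(m+1)$ cells column by column. For $0\le t\le J$, define an experiment with ideal labels as follows. The first $t$ cells are drawn using the steering signs in (1). Each remaining cell, in column $j$ say, is drawn from $\mu_j^b$ for an independent fair sign $b$. Let $Q_t$ be the expected value of this table.

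We have shown that $Q_J\ge\kappa/2$. Also $Q_0=0$, because in experiment 0 the test label is a fair sign independent of everything that $A$ receives.

Suppose cell $t$ lies in row $i$ and column $j=j(t)$. Construct a random template $T_t$ in four steps.

1. Draw the hidden signs, the ideal labels and the coins.
2. Draw the columns before $j$ by steering, and those after $j$ with fair signs.
3. Leave column $j$ blank. Attach the steering signs to its rows up to and including $i$, and fair signs to its other rows.
4. Mark the cell in row $i$.

The steering signs in column $j$ are computed from the hidden signs and from the earlier columns and tasks. Consequently, *the distribution of $T_t$ does not depend on $I_j$.*

Fill $T_t$ from $I_j$. Let $b$ be the marked sign, and let $v(x)$ be the value of the table with $x$ in the marked cell. Drawing $x$ from $\mu_j^b$ gives experiment $t$, and drawing it from $(\mu_j^++\mu_j^-)/2$ gives experiment $t-1$. In neither experiment does any other cell use the content of the marked cell. Since
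$$\mathbb E_{\mu_j^b}v-\tfrac12\big(\mathbb E_{\mu_j^+}v+\mathbb E_{\mu_j^-}v\big)=\operatorname{adv}(bv),$$
we obtain $Q_t-Q_{t-1}=\mathbb E\,V(T_t,I_{j(t)})$.

Now draw $I_1,\dots,I_N$ independently from $\pi$ and sum over $t$. For some $t$ we have $\mathbb E\,V(T_t,I_{j(t)})\ge\kappa/(2J)=\rho$. As $T_t$ is independent of $I_{j(t)}$, some fixed value of $T_t$ satisfies the lemma. □

## C. PROOF OF LEMMA 3.3

Let $\bar u=\langle u,1\rangle$. If $|\bar u|\ge1/K$, output the constant $\operatorname{sign}(\bar u)$. Otherwise let $\mu^\pm$ select $x^t$ with probability $(1\pm u_t)/(M(1\pm\bar u))$. For every classifier $g$,
$$\langle u,g\rangle=\frac{1+\bar u}{2}\,\mathbb E_{\mu^+}g-\frac{1-\bar u}{2}\,\mathbb E_{\mu^-}g,\qquad\text{so}\qquad|\langle u,g\rangle-\operatorname{adv}(g)|<\frac1K.\tag{3}$$
Thus each remaining input that satisfies the hypothesis defines a task, once we fix a witness $h$ for it. Let $\mathcal I$ be the set of these tasks. Then $|\mathcal I|\le(2^d(2K+1))^M$.

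Say that $T$ *covers* $I$ if $V(T,I)\ge\rho/2$. Apply Lemma 3.2 to the uniform distribution on the tasks in $\mathcal I$ that are not yet covered. Since $V\le1$, the resulting template covers at least a $\rho/2$ fraction of them. Repeating this gives a list of $O(\rho^{-1}M(d+\log K))$ templates that covers all of $\mathcal I$. This list is the advice. It does not depend on the particular input.

If $T$ covers the task defined by the input, a random filling has advantage at least $\rho/4$ with probability at least $\rho/4$. The circuit fills each listed template $O(\rho^{-1}\log(2/\delta))$ times, and returns the classifier with the largest $\langle u,g\rangle$. By (3), with probability at least $1-\delta$ this is at least $\rho/4-1/K\ge1/K$. □

## D. PROOF OF THEOREM 2.1

**(a)$\Rightarrow$(b).** Start with $g_1\equiv1$. Given $g_1,\dots,g_t$, let $e_t=f-\frac1t\sum_{i\le t}g_i$. Relabel each fresh example $(x,z)$ as follows: with probability $1/2$ keep $z$, and otherwise use $-g_i(x)$ for a uniform $i\le t$. The new label has conditional mean $e_t(x)/2$, so a classifier $g$ has error $\frac12-\frac14\mathbb E[e_tg]$.

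Run the learner with accuracy $\epsilon^2/8$ to obtain $g_{t+1}$. Since $f$ is a convex combination of members of $\mathcal H_d$,
$$\mathbb E[e_tg_{t+1}]\ge\max_{h\in\mathcal H_d}\mathbb E[e_th]-\epsilon^2/2\ge\mathbb E[e_tf]-\epsilon^2/2.$$
We have $(t+1)e_{t+1}=te_t+(f-g_{t+1})$. In the norm of $L_2(P)$ it follows that
$$\|(t+1)e_{t+1}\|^2\le\|te_t\|^2+t\epsilon^2+4.$$
Since $\|e_1\|^2\le4$, for $R=8/\epsilon^2$ we get $\|e_R\|^2\le4/R+\epsilon^2/2=\epsilon^2$. Hence $\mathbb E|e_R|\le\epsilon$. Each call to the learner is given failure probability $\delta/R$.

**(b)$\Rightarrow$(c).** Output $\operatorname{sign}\hat f$. Its error exceeds $\Sigma^*$ by
$$\mathbb E\big[\,|f|\cdot\mathbf 1\{\operatorname{sign}\hat f\ne\operatorname{sign}f\}\big]\le\mathbb E|\hat f-f|\le\epsilon.$$

**(c)$\Rightarrow$(d).** This holds because $\Sigma^*\le\Sigma_A$.

**(d)$\Rightarrow$(a).** We allow the attacker to resubmit inputs.

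*Parameters.* Given $d,\epsilon,\delta$, set $\theta=\epsilon/4$ and $\kappa=\theta^4/2$. For a value of $L$ to be chosen, take the attacker for length $Nd$ and $N+2$ classifiers, with accuracy and failure probability both $\theta^4/8$. Let $A$ run this attacker and evaluate its output on the test input, treating a malformed output as the constant 1.

Since $N=O(L^2/\theta^2)$, both $m$ and $s$ are at most $(Ld/\theta)^C$ for a constant $C$. We can therefore choose $L=O(\log(d/\theta))$ so that
$$\zeta=3\cdot2^{-L}\le\min\Big\{\theta^3(1-\theta),\ \frac{\kappa}{2(m^2+1)}\Big\}.\tag{4}$$
By Lemma 3.1, the expected error of $A$ on any steered scheme is at most
$$\frac{1-\theta^4}{2}+\frac{\theta^4}{8}+\frac{\theta^4}{8}=\frac{1-\kappa}{2}.$$
Thus (2) holds. Put $K=\lceil\max\{8/\rho,4/\epsilon\}\rceil$.

*Boosting.* We use the method of [8]. Draw a sample $(x^t,y^t)_{t\le M}$ from the distribution to be learned, and let $h^*$ be a best member of $\mathcal H_d$ for that distribution. Define $\omega(v)=\min\{1,\max\{0,1-v\}\}$. Starting from $F\equiv0$, repeat the following steps.

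1. Set $u_t=y^t\,\omega(y^tF(x^t))$. These are multiples of $1/K$.
2. Consider two candidates: $-\operatorname{sign}F$, and the output of the circuit in Lemma 3.3.
3. If a candidate $g$ has $\langle u,g\rangle\ge1/K$, replace $F$ by $F+g/K$. Otherwise stop and output $\operatorname{sign}F$.

Let $\phi(v)=\int_v^\infty\omega$. The potential $\frac1M\sum_t\phi(y^tF(x^t))$ is nonnegative and starts at $1/2$. Because $\phi'=-\omega$ is 1-Lipschitz, each update lowers it by at least
$$\frac{\langle u,g\rangle}{K}-\frac1{2K^2}\ge\frac1{2K^2}.$$
There are thus at most $K^2$ updates. Give each call to Lemma 3.3 failure probability $\delta/(2(K^2+1))$, and suppose that none fails.

At termination, $\langle u,h^*\rangle<\theta+1/K$ and $\langle u,-\operatorname{sign}F\rangle<1/K$. Let $a_t=y^t(h^*(x^t)-\operatorname{sign}F(x^t))$. If $a_t>0$, then $\operatorname{sign}F$ is wrong on example $t$, so $\omega(y^tF(x^t))=1$. If $a_t\le0$, multiplying it by a number in $[0,1]$ does not decrease it. Hence
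$$\frac1M\sum_ta_t\le\langle u,h^*-\operatorname{sign}F\rangle<\theta+\frac2K\le\epsilon.\tag{5}$$

*Generalization.* The output is determined by at most $K^2$ instructions, each of which names a member of $\mathcal G$ or says to use $-\operatorname{sign}F$. It has a polynomial-size circuit, and it lies in a fixed set of at most $(|\mathcal G|+2)^{K^2}$ classifiers. Neither $K$ nor $\mathcal G$ depends on $M$. Choose a sufficiently large
$$M=O\big(\epsilon^{-2}(K^2\log|\mathcal G|+\log(1/\delta))\big).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the empirical correlations of all these classifiers, and of $h^*$, with the label are within $\epsilon/2$ of their expectations. By (5), the output's true correlation is then at least that of $h^*$ minus $2\epsilon$. Its excess error is therefore at most $\epsilon$. All sizes are polynomial in $d,1/\epsilon,1/\delta$. □

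## E. PROOF OF THEOREM 2.2

Set $\theta=1-3\alpha$, so that $(1-\theta^4)/2\le6\alpha$. For each $d$, let $L=\lceil C\log d\rceil$, $D=Nd$ and $\kappa=2D^{-c}$. Form a predictor $A$ from the attacker as in Appendix D. Here $N=O(\log^2d)$, and $m$ and $s$ are polynomial in $D$. For a large enough constant $C$, inequality (4) therefore holds for all large $d$. By Lemma 3.1, every steered scheme then has $\Sigma_A\le6\alpha$, and it has $N+2=O(\log^2D)$ classifiers.

Suppose that for all large $d$ the attacker has expected error at most $1/2-D^{-c}$ on every steered scheme. Then (2) holds. Put $K=\lceil\max\{8/\rho,2/\alpha\}\rceil$, which is polynomial in $d$.

Consider any distribution on which some $h^*\in\mathcal H_d$ has error at most $\alpha$. Draw $M=O(K^2\log|\mathcal G|)$ examples, and let $u$ be their vector of labels. With probability at least $5/6$, all empirical correlations over $\mathcal G\cup\{h^*\}$ are accurate to within $1/(2K)$. In that event,
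$$\langle u,h^*\rangle\ge1-2\alpha-\frac1{2K}\ge\theta+\frac1K.$$
Apply Lemma 3.3 with $\delta=1/6$. With overall probability at least $2/3$, it returns a classifier with true correlation at least $1/(2K)$, and so with error at most $1/2-1/(4K)$.

This makes $\mathcal H$ weakly learnable at noise rate $\alpha$, contrary to assumption. Hence, for infinitely many $d$, the attacker fails on some steered scheme. □

## F. PROOF OF THEOREM 4.1

Let $P_\sigma$ be the probability that $(h_1(x),\dots,h_n(x))=\sigma$. Then
$$\Sigma^*(p)=\frac12-\frac12\sum_\sigma P_\sigma\,|\sigma\cdot p|.$$
Among the optimal policies, choose $p$ to satisfy as many of the equations $p_i=0$ and $\sigma\cdot p=0$ as possible.

If $p$ is not rigid, there is a line through $p$ that preserves these equations and the total mass. Along this line, the policy stays feasible and $U$ stays affine in both directions until a new equation is satisfied. Since $p$ is optimal, $U$ is constant on that segment. The simplex is bounded, so the segment has an endpoint. This endpoint is optimal and satisfies an additional equation, a contradiction.

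For the converse, let $p$ be rigid with at least two positive entries. Rigidity then forces $p$ to have a tie. Take inputs $(\sigma,b)$, where $\sigma$ is a uniform tie of $p$ and $b$ is an independent fair sign. Let $h_i(\sigma,b)=\sigma_i$, and let the ground truth be $b$.

Every $\epsilon_i$ equals $1/2$, so a policy $p'$ is optimal exactly when it has all the ties of $p$. If $p_i=0$, flipping coordinate $i$ of a tie gives another tie, which forces $p'_i=0$. Rigidity now gives $p'=p$.

Finally, move all but a mass $\eta>0$ to a new input on which every classifier is correct. This multiplies $U$ by $\eta$ and makes each error $\eta/2$. □

## G. PROOF OF PROPOSITION 4.2

View a tie as a split of the support into two sides of mass $1/2$. A rigid policy with support size $t$ needs at least $t-1$ distinct splits, since otherwise it could be perturbed.

- For $t=1$ the policy is rigid. For $t=2$ it is rigid exactly when it is uniform.
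- For $t=3$, a split isolates an entry equal to $1/2$. There is at most one such entry, so no policy is rigid.
- For $t=4$, an entry equal to $1/2$ allows only one split. Otherwise rigidity requires all three splits into pairs, and these determine the uniform policy.

For $(2,1,1,1,1)/6$, the ties give $p'_1+p'_j=1/2$ for $j=2,\dots,5$. Together with $\sum_ip'_i=1$, these equations force $p'_1=1/3$ and $p'_j=1/6$.

For the last policy, group the indices by weight, and let $p'$ have all of its ties. Every split that divides each group evenly is a tie. Exchanging two members of a group across such a split shows that $p'$ is constant on each group.

For $1\le j\le r$, the weights smaller than $2^j$ sum to $2^{j+1}$. We therefore obtain a tie by placing both weights $2^j$ on one side, placing all smaller weights on the other, and dividing the larger groups evenly. These ties determine each group's value from those of the smaller groups, and normalization fixes the smallest. Hence $p'=p$. □
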